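# Nonconvex TV^q-Models without Second-Order Conditions: Superlinear Convergence for All Data and a Polynomial Bound in the Anisotropic Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized Newton method of Hintermüller and Wu for the Huberized TV^q-model, $q\in(0,1)$, converges superlinearly if its iterates converge and all generalized Hessians at the limit are positive definite. Two solvers are presented which need neither hypothesis. They assume only the kernel condition that ensures existence of a minimizer, and they are analyzed in exact arithmetic.

The first solver covers the isotropic model, with or without Huberization. For all data, all initial guesses and almost every choice of an auxiliary vector, it converges to a second-order stationary point with Q-order greater than one. After a finite initial phase it solves one linear system per iteration. The order and the length of that phase depend on the instance.

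The second solver treats the unsmoothed anisotropic model. It converges quadratically to a strict local minimizer which is no worse than the initial guess. The number of operations before the quadratic phase is polynomial in the size of the problem and the logarithms of its parameters.

## 1 Introduction

Images made of a few homogeneous regions have sparse gradients. Penalizing the $q$-th power of the gradient, $0<q<1$, promotes this structure and preserves contrast better than total variation does. The resulting TV^q-model is neither convex nor Lipschitz continuous, and global minimization is strongly NP-hard already for $\ell_q$-regularized least squares [5]. One therefore looks for fast methods of local minimization.

Hintermüller and Wu [15] smooth the model by a Huber function and apply a primal-dual Newton method with adaptive regularization. They prove that the gradients along the iteration tend to zero [15, Theorem 3.7]. Their main result [15, Theorem 3.10] gives a superlinear rate under two further hypotheses: the iterates converge, and every B-Hessian at the limit is positive definite. The second hypothesis can fail at a strict local minimizer; see Section 5.

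Later work on Newton-type methods has weakened such hypotheses. For $\ell_q$-penalties on the unknown itself, superlinear rates are known under second-order sufficiency [26], and under a Kurdyka–Łojasiewicz exponent $1/2$ together with an error bound [23]. Results for broader classes use metric subregularity [24], a Polyak–Łojasiewicz inequality [2], or a Hölderian error bound of suitable order [17]. Each of these conditions limits the degeneracy of the solution. For TV^q itself, support shrinking [25] and difference-of-convex iterations [18] lead to critical points. The global complexity bounds for $\ell_q$-models in [11, 3, 7] concern $\varepsilon$-stationary points and grow like a power of $1/\varepsilon$.

We prove two results that need no assumption on the solution.

- **Theorem 3.6** covers the whole setting of [15]: every Huber parameter, every admissible forward operator and all data. For almost every choice of an auxiliary vector, a new algorithm converges with Q-order $\omega>1$, eventually at one linear system per iteration. The limit may be degenerate, non-isolated, or on a kink of the Huber gradient. Corollary 3.7 removes the smoothing for finite-difference gradients. The limit is second-order stationary but need not be a minimizer. As in [15], the rate is asymptotic.
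- **Theorem 4.5** is non-asymptotic. It concerns the unsmoothed anisotropic model, which includes $\ell_q$-regularized least squares. From any initial guess, a strict local minimizer of no larger value is found to distance $\varepsilon$ by polynomially many real-number operations and $O(\log\log(1/\varepsilon))$ Newton steps. To our knowledge, no bound polynomial in both the dimension and $\log(1/\varepsilon)$ was known for this task.

Several ingredients are borrowed. The first solver uses the probability-one homotopy of Chow, Mallet-Paret and Yorke [8]. Extrapolation in a fractional power of a path parameter appears in the endgame of Morgan, Sommese and Wampler [19] and in interior-point methods [22]. Fast convergence to singular solutions of polynomial systems can also be obtained by deflation [13], which needs higher derivatives, or by real algebraic algorithms [21], whose cost is exponential in the dimension. Our scheme needs only gradients and Hessians, and it does not know the exponents of the singularity.

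The second solver exploits the sign of the fourth derivative of $s^q$. For $\ell_q$-regularized least squares, nondegeneracy of local minimizers was shown by Hu, Li, Meng and Yang [16]. A related hidden convexity of cubic polynomials is used in [1]. The idea of extracting progress from the failure of a cutting-plane method is due to Hinder [14]. We show that here every such failure removes an edge from the image.

Section 2 states the model. Section 3 develops the extrapolated Newton method, and Section 4 proves the polynomial bound. Section 5 gives a degenerate example for the isotropic model.

## 2 TV^q variational model and removal of small gradients

For $\gamma\ge0$ we consider

$$
f_\gamma(u):=Q(u)+\sum_{i=1}^M\alpha_i\,\varphi_\gamma(|D_iu|),\qquad u\in\mathbb R^N. \tag{1}
$$

Here $Q\ge0$ is a quadratic function with Hessian $A$, the $D_i$ are matrices, and $\alpha_i>0$. We set $\varphi_0(s)=s^q/q$ and, for $\gamma>0$,

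$$
\varphi_\gamma(s)=\tfrac12\gamma^{q-2}s^2\quad(s\le\gamma),\qquad
\varphi_\gamma(s)=\tfrac1qs^q-\big(\tfrac1q-\tfrac12\big)\gamma^q\quad(s>\gamma).
$$

All vector norms are Euclidean, and a prime denotes differentiation. Throughout we assume

$$
A+\sum_iD_i^\top D_i\succeq\sigma I\quad\text{for some }\sigma\in(0,1]. \tag{2}
$$

The model of [15] has $\alpha_i\equiv\alpha$, $D_iu=(\nabla u)_i$ and

$$
Q(u)=\frac\mu2\|\nabla u\|^2+\frac12\sum_i\lambda_i(Ku-z)_i^2 .
$$

For it, (2) is the condition $\operatorname{Ker}\nabla\cap\operatorname{Ker}K=\{0\}$. From $Q(u/2)\ge0$ we get $u^\top Au\le4Q(u)+4Q(0)$, so (2) makes $f_\gamma$ coercive.

The model is of *difference type* if each $D_i$ has one row, or two rows sharing an index, of the form $u\mapsto u_j-u_k$. The indices range over $\{0,\dots,N\}$, with $u_0:=0$. The forward differences of [15] are of this type once the mesh width is absorbed into the parameters. If each $D_i$ has a single such row, the model is *anisotropic*. This case includes signals, weighted differences in any number of directions, and the penalty $\sum_j|u_j|^q$.

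Put

$$
W(u):=\{w:\ D_iw=0\text{ whenever }D_iu=0\}.
$$

The restriction of $f_0$ to $W(u)$ is smooth near $u$. Given an initial guess $u^0$, let $\alpha:=\min_i\alpha_i$, $\bar\alpha:=\sum_i\alpha_i$, $b:=\max(1,\|A\|)$, $F:=f_0(u^0)+1$ and

$$
\theta:=\min\Big\{1,\Big(\frac{\alpha}{3bFN}\Big)^{1/(1-q)}\Big\}. \tag{3}
$$

The next lemma is a constructive form of the known lower bounds on nonzero gradients [20, 6, 25].

**Lemma 2.1** (Removal of small gradients). *For a model of difference type there is a map $\mathcal C$, computed in at most $M$ passes, such that*

$$
|D_i\mathcal C(u)|\le|D_iu|\quad\text{and}\quad|D_i\mathcal C(u)|\notin(0,\theta)\qquad\text{for all }i.
$$

*Let $s$ be the largest $|D_iu|$ in $(0,\theta)$, with $s=0$ if there is none. If $f_0(u)\le F$, then*

$$
f_0(\mathcal C(u))\le f_0(u)-(1/q-1)\alpha s^q .
$$

*Proof.* Suppose $s=|D_iu|>0$. The entries of $u$ involved in $D_i$ span an interval $J$ of length at most $\sqrt2s$. Let $\tilde u$ arise by applying

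$$
\chi(t)=\int_0^t1_{\mathbb R\setminus J}(t')\,dt'
$$

to every entry of $u$. Then $D_i\tilde u=0$, no $|D_ju|$ increases, and $\|\tilde u-u\|\le\sqrt{2N}s$.

The penalty falls by at least $\alpha s^q/q$. If $f_0(u)\le F$, then $\|Q'(u)\|^2\le2bQ(u)\le2bF$, and hence

$$
Q(\tilde u)-Q(u)\le2\sqrt{bFN}\,s+bNs^2\le3bFNs\le\alpha s^q.
$$

Repeat the pass while $s>0$. Each pass creates a new zero block and keeps the old ones. □

The following observation is standard.

**Lemma 2.2.** *If $u^*$ is a strict local minimizer of $f_0$ on $W(u^*)$, then it is one on $\mathbb R^N$.*

*Proof.* Write a nearby point as $w+e$ with $w\in W(u^*)$ and $e\perp W(u^*)$. The terms with $D_iu^*=0$ vanish at $w$, and at $w+e$ they sum to at least $c\|e\|^q$ for some $c>0$. All other terms are Lipschitz near $u^*$. Thus $f_0(w+e)\ge f_0(w)+\frac c2\|e\|^q$ for small $e$. □

## 3 Extrapolated Newton method

In Sections 3.1 and 3.2 the matrices $D_i$ are arbitrary, $\gamma>0$ and $f:=f_\gamma$. The gradient $f'$ has a global Lipschitz constant $\ell$. Outside the closed null set

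$$
\Gamma:=\{u:\ |D_iu|=\gamma\text{ for some }i\}
$$

the function $f$ is analytic, and its third derivative is bounded by some $L\ge1$.

As in [15], $\partial_B^2f(u)$ is the set of limits of Hessians at points tending to $u$. We use the element $H(u):=\lim_{s\uparrow1}f''(su)$, which selects the quadratic branch at a kink.

### 3.1 Paths of regularized stationary points

Fix an *anchor* $c\in\mathbb R^N$ and define

$$
f^\beta(u):=f(u)+\tfrac\beta2\|u-c\|^2,\qquad\Phi(u,\beta):=f'(u)+\beta(u-c).
$$

The Newton step

$$
\mathcal N_\beta(u):=u-(H(u)+\beta I)^{-1}\Phi(u,\beta)
$$

is regarded as defined only if $H(u)+\beta I\succ0$. We call $\beta>0$ *regular* if every zero $u$ of $\Phi(\cdot,\beta)$ lies outside $\Gamma$ and has $H(u)+\beta I$ nonsingular.

**Lemma 3.1.** *Almost every $c$ has the following properties: $f'(c)\ne0$, almost every $\beta>0$ is regular, and all the numbers $2^{-l}$, $l\in\mathbb N$, are regular.*

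*Proof.* For fixed $\beta$, the zeros are the preimages of $c$ under $T_\beta(u)=u+f'(u)/\beta$. The set $T_\beta(\Gamma)$ is null because $T_\beta$ is Lipschitz. The critical values of $T_\beta$ outside $\Gamma$ form a null set by Sard's theorem. So each $\beta$ is regular for almost every $c$. The irregular pairs $(c,\beta)$ form a continuous image of a $\sigma$-compact set, so Fubini's theorem applies.

Within a component of $\mathbb R^N\setminus\Gamma$, the restriction of $f$ to a ray has the form $a_2t^2+a_1t+a_qt^q+a_0$. By (2), $a_2>0$ or $a_q>0$. Hence $f$ is analytic and nonconstant on each component, and its stationary points form a null set. □

From now on $c$ is such an anchor. We use four standard facts on globally subanalytic sets and functions [4, 9, 10].

1. Such a subset of $\mathbb R$ is a finite union of points and intervals.
2. Such a family of finite sets indexed by $\beta$ is, for small $\beta>0$, a finite union of graphs of continuous globally subanalytic maps.
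3. Such a function of one variable, if bounded, is a convergent power series in $\beta^{1/\nu}$ near $0^+$ for some $\nu\in\mathbb N$.
4. If such a map $\Psi$ is continuous on a compact set and has a zero, then $\operatorname{dist}(\cdot,\Psi^{-1}(0))\le C\|\Psi\|^\vartheta$ on that set for some $C,\vartheta>0$.

Let $B$ be a closed ball containing $\{f\le f(u^0)+\|u^0-c\|^2\}$, and let $Z$ be the zero set of $\Phi$ in $B\times[0,1]$. On this domain $\Phi$ and $H$ are globally subanalytic. This holds for irrational $q$ too, since the powers are evaluated only on a compact subset of $[\gamma,\infty)$.

**Lemma 3.2.** *There are $\beta_0>0$ and integers $\nu,r\ge1$ such that $Z\cap\{0<\beta<\beta_0\}$ is a finite union of graphs $\beta\mapsto x(\beta)$, called branches. Each branch is an analytic function of $\beta^{1/\nu}$ on $[0,\beta_0^{1/\nu}]$ and satisfies*

$$
\operatorname{dist}(x(\beta),\Gamma)\ge\beta^r,\qquad\|(H(x(\beta))+\beta I)^{-1}\|\le\beta^{-r}. \tag{4}
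$$

*If $H(x(\beta))+\beta I\succ0$ and $\|u-x(\beta)\|\le\beta^r/(2L)$, then $\mathcal N_\beta(u)$ is defined and*

$$
\|\mathcal N_\beta(u)-x(\beta)\|\le L\beta^{-r}\|u-x(\beta)\|^2. \tag{5}
$$

*Proof.* The $\beta\in(0,1]$ for which regularity fails at a zero in $B$ form a globally subanalytic null set, which is finite by fact 1. For all other $\beta$ the zeros in $B$ are isolated, hence finite in number. Facts 2 and 3 give the branches.

The distance to $\Gamma$ and the smallest singular value of $H+\beta I$ are positive along each branch. Fact 3, applied to their minima with $1$, gives (4).

The ball of radius $\beta^r/(2L)$ around $x(\beta)$ misses $\Gamma$. On it, $H$ is $L$-Lipschitz and $H+\beta I\succeq\frac12\beta^rI$. Taylor's formula yields (5). □

### 3.2 Superlinear convergence by extrapolation

The region in which (5) applies shrinks with $\beta$, so the previous iterate alone may be too poor a starting point. We predict the next point of the branch from several earlier iterates instead. Since $\nu$ and $r$ are unknown, an integer $n$ is tried in their place, and unsuccessful trials are discarded.

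**Algorithm 3.3** (Extrapolated Newton method). *Choose $u^0$ and $c$. For $l=2,3,\dots$, set $\beta:=2^{-l}$ and proceed as follows.*

1. *Compute $v$ with $f^\beta(v)\le f^\beta(u^0)$, $\|\Phi(v,\beta)\|\le\beta^l$ and $H(v)+\beta I\succ0$.*

2. *For $n=2,\dots,l$, run the following trial with*
$$
m:=n^2,\qquad\omega:=(3/2)^{1/m},\qquad t_0:=\beta^{1/n},\qquad t_{j+1}:=t_j^\omega .
$$

   (a) *Set $w_0:=v$. Lower $t$ from $t_0$ to $t_{m-1}$ along a finite grid which contains $t_1,\dots,t_{m-1}$ and has mesh at most $h:=t_0^{2m}$. Apply $\mathcal N_{t^n}$ once at each new grid point, and call the result at $t_j$ by the name $w_j$.*

   (b) *For $j=m,m+1,\dots$, let $\hat w_j$ be the value at $t_j$ of the polynomial of degree less than $m$ through $(t_i,w_i)$, $j-m\le i<j$. Set*
$$
w_j:=\mathcal N_{t_j^n}(\hat w_j).
$$

   (c) *Write $s_j:=\|w_j-w_{j-1}\|$. Abort the trial as soon as a Newton step is undefined or, for some $j\ge m$, one of the following tests fails:*
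$$
\max\{s_j,\ \|f'(w_j)\|,\ f(w_j)-f(u^0)\}\le2^{-j},\qquad s_j\le l\,s_{j-1}^\omega. \tag{6}
$$

**Lemma 3.4.** *Step 1 can be completed in finitely many iterations.*

*Proof.* Start at any $v^0$ with $f^\beta(v^0)\le f^\beta(u^0)$. Let $e^k$ be a unit eigenvector for the smallest eigenvalue of $H(v^k)$. Take for $v^{k+1}$ any point whose $f^\beta$-value does not exceed those of

$$
v^k-\Phi(v^k,\beta)/(\ell+1)\qquad\text{and}\qquad v^k\pm2^{-i}e^k,\quad0\le i\le k.
$$

Steps of the method of [15] may be used as further candidates. The sequence is bounded, and the gradient step forces $\Phi(v^k,\beta)\to0$.

Let $(\bar v,\bar e)$ be an accumulation point of $(v^k,e^k)$. Since $\beta$ is regular, $\bar v\notin\Gamma$ and $H(\bar v)+\beta I$ is nonsingular. If this matrix had a negative eigenvalue, then for some $i$

$$
f^\beta(\bar v+2^{-i}\bar e)<f^\beta(\bar v)=\inf_kf^\beta(v^k).
$$

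By continuity this contradicts the choice of $v^{k+1}$. So the matrix is positive definite, and some $v^k$ meets all three requirements. □

We also need a bound on the extrapolation weights. Suppose that $t_{i+1}\le t_i/2$ for all $i\ge j-m$. For distinct nodes $t_i,t_k$ of Step 2(b) we have $|t_j-t_k|\le t_k\le2|t_i-t_k|$. Lagrange's formula therefore gives

$$
\hat w_j=\sum_{i=j-m}^{j-1}\pi_{ij}w_i,\qquad\sum_i\pi_{ij}=1,\qquad|\pi_{ij}|\le2^{m-1}. \tag{7}
$$

**Lemma 3.5.** *Some trial of Algorithm 3.3 is never aborted.*

*Proof.* Assume the contrary. Then Step 1 produces a point $v=v^{(l)}\in B$ for every $l$. Below, constants $C$ do not depend on $l$ or $j$.

*Selection of a branch.* By fact 4, $(v,\beta)$ is within $C\beta^{l\vartheta}$ of $Z$. For large $l$, a nearest point of $Z$ has its second coordinate in $(\beta/2,2\beta)$, so it lies on a branch. Branches are Hölder continuous with exponent $1/\nu$, and there are finitely many. Thus one branch $x$ satisfies

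$$
\|v^{(l)}-x(\beta)\|\le C\beta^{l\vartheta/\nu} \tag{8}
$$

for infinitely many $l$. We consider only these $l$ and take them large.

By (4) and (8), $H(x(\beta))+\beta I$ is within $\beta^r/2$ of a positive definite matrix and has no eigenvalue in $(-\beta^r,\beta^r)$. It is therefore positive definite. By continuity and nonsingularity, the same holds along the whole branch. Letting $l\to\infty$ in Step 1 also gives

$$
f'(x(0))=0,\qquad f(x(0))\le f(u^0). \tag{9}
$$

Fix a multiple $n$ of $\nu$ with $n>3r$. Then $nr<m/3$, and $y(t):=x(t^n)$ is analytic at $t=0$. We claim that in trial $(l,n)$ all Newton steps are defined and

$$
\|w_j-y(t_j)\|\le t_j^m\qquad\text{for all }j\ge0. \tag{10}
$$

Since $t_0\to0$ as $l\to\infty$, we may assume $t_0^{\omega-1}\le1/2$. Then $t_{j+1}\le t_j/2$ for all $j$, so (7) always applies.

*Start-up.* By (8), $\|w_0-y(t_0)\|\le\beta^{2n}=h$. Every grid point satisfies $t\ge t_0^{3/2}$, whence $t^{nr}\ge t_0^{m/2}$.

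Suppose the error at one grid point is at most $h$. Then the distance to $y$ at the next grid point is at most $Ch\le t^{nr}/(2L)$. By (5), the new error is at most $Ct_0^{-m/2}h^2\le h$. As $h\le t_j^m$ for $j<m$, this proves (10) for those $j$.

*Induction.* For $j-m\le i<j$ we have $t_i=t_j^{\omega^{i-j}}\le t_j^{2/3}$. By (7), the induction hypothesis and the interpolation remainder for $y$,

$$
\|\hat w_j-y(t_j)\|\le2^{m-1}\sum_it_i^m+C\prod_it_i\le Ct_j^{2m/3}\le\frac{t_j^{nr}}{2L}.
$$

Now (5) gives $\|w_j-y(t_j)\|\le Ct_j^{4m/3-nr}\le t_j^m$, because $nr<m/3$. This proves (10).

*The tests.* We have $y(0)\ne c$, since $f'(c)\ne0$. Moreover,

$$
t^n\|y(t)-c\|=\|f'(y(t))\|\le\ell\|y(t)-y(0)\|.
$$

Hence $y(t)=y(0)+at^k+O(t^{k+1})$ with $a\ne0$ and $1\le k\le n<m$. By (10),

$$
w_j=y(0)+at_j^k+O(t_j^{k+1}),\qquad s_j=\|a\|\,t_{j-1}^k(1+o(1)).
$$

Here $o(1)\to0$ as $l\to\infty$, uniformly in $j\ge1$, because $t_j/t_{j-1}\le t_0^{\omega-1}$. It follows that

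$$
s_j/s_{j-1}^\omega=\|a\|^{1-\omega}(1+o(1))\le l.
$$

By (9), the maximum in (6) is at most $Ct_{j-1}\le Ct_02^{1-j}\le2^{-j}$. So trial $(l,n)$ is never aborted, a contradiction. □

**Theorem 3.6** (Superlinear convergence for all data). *Let $\gamma>0$ and assume (2). For every $u^0$ and almost every anchor $c$, Algorithm 3.3 enters a final trial after finitely many iterations. The iterates $w_j$ of that trial converge to a point $u^*$, and the following hold.*

1. *We have $f_\gamma'(u^*)=0$ and $f_\gamma(u^*)\le f_\gamma(u^0)$, and $\partial_B^2f_\gamma(u^*)$ contains a positive semidefinite matrix.*

2. *With the trial's exponent $\omega>1$ and a constant $C$,*
$$
\|w_{j+1}-u^*\|\le C\|w_j-u^*\|^\omega\qquad\text{for all large }j.
$$

3. *Each iteration $j\ge m$ needs one positive definite linear system, one Hessian, a bounded number of values of $f_\gamma$ and $f_\gamma'$, and a linear combination of $m$ stored vectors.*

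*Proof.* The final trial exists by Lemmas 3.1, 3.4 and 3.5, and assertion 3 holds by construction. By (6), the iterates converge to a stationary point $u^*$ with $f(u^*)\le f(u^0)$.

Relation (7) holds for large $j$, so $\hat w_j\to u^*$ as well. The matrices $H(\hat w_j)\succ-t_j^nI$ are bounded, and $\partial_B^2f$ has closed graph. Any accumulation point of these matrices proves assertion 1.

For large $j$, (6) gives $s_{j+1}\le s_j/4$. Summing the later steps yields

$$
\tfrac23s_{j+1}\le\|w_j-u^*\|\le\tfrac43s_{j+1}.
$$

Together with $s_{j+2}\le l\,s_{j+1}^\omega$, this proves assertion 2. □

Thus, for each fixed instance, accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ linear systems. The constants depend on the instance, and $\omega$ may be close to one.

### 3.3 The model without Huberization

**Corollary 3.7.** *Let the model be of difference type and assume (2). For every $u^0$ and almost every $c$, at most $N+1$ runs of Algorithm 3.3 on subspaces yield iterates that converge with Q-order greater than one, or terminate finitely. Their limit $u^*$ satisfies $f_0(u^*)\le f_0(u^0)$. At $u^*$, the restriction of $f_0$ to $W(u^*)$ has zero gradient and positive semidefinite Hessian.*

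*Proof.* Start with $\bar u:=\mathcal C(u^0)$. Put $W:=W(\bar u)$, $\mathcal A:=\{i:D_i\bar u\ne0\}$ and $\gamma:=\theta/2$. If $W=\{0\}$, stop. Otherwise define on $W$

$$
G:=f_\gamma+\big(\tfrac1q-\tfrac12\big)\gamma^q\sum_{i\in\mathcal A}\alpha_i .
$$

Then $G\ge f_0$. Equality holds where $|D_iu|\ge\gamma$ for all $i\in\mathcal A$, in particular at $\bar u$. The inequality is strict where $D_iu=0$ for some $i\in\mathcal A$.

Run Algorithm 3.3 for $G$ from $\bar u$, using the projection of $c$ onto $W$ as anchor. Only finitely many functions $G$ can occur, so almost every $c$ is admissible for all of them. Restart from $\bar u:=\mathcal C(w_j)$ whenever this point has more zero blocks than the current $\bar u$ and no larger value of $f_0$. Each restart lowers $\dim W$.

In the last run, Theorem 3.6 gives a limit with $f_0(u^*)\le G(u^*)\le f_0(\bar u)$. Suppose that $|D_iu^*|<\theta$ for some $i\in\mathcal A$. For large $j$ we then have $f_0(w_j)\le F$ and $D_i\mathcal C(w_j)=0$.

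If $D_iu^*=0$, then $f_0(u^*)<f_0(\bar u)$. If $D_iu^*\ne0$, the decrease in Lemma 2.1 is bounded away from zero. In both cases $f_0(\mathcal C(w_j))\le f_0(\bar u)$ eventually, which would cause another restart.

Hence $|D_iu^*|\ge\theta$ on $\mathcal A$. So $W(u^*)=W$, and $G=f_0$ near $u^*$ in $W$. □

## 4 The anisotropic model: a polynomial bound

Now let the model be anisotropic and write $f:=f_0$. By (2), the set $\{f\le F\}$ lies in the ball around $0$ of radius

$$
R:=\sigma^{-1/2}\big(4F+4Q(0)+(F/\alpha)^{2/q}\big)^{1/2}\ge1.
$$

We use the constants

$$
L_0:=b+48\bar\alpha\theta^{-3},\qquad\delta:=\frac\theta4,\qquad\kappa:=\frac{(1-q)\alpha\sigma^2}{128MR^4L_0^2},\qquad\tau:=\frac{\kappa\delta^2}{24},
$$

$$
\eta:=\frac{\tau^2}{8L_0},\qquad\rho:=\frac{\eta}{16L_0},\qquad\zeta:=\frac{\eta\rho}{L_0R}.
$$

Note that $\tau\le\min(\sigma/2,\delta)$.

Fix $u$ with $f(u)\le f(u^0)$ and no $|D_iu|$ in $(0,\theta)$. Put $W:=W(u)$ and $\mathcal A:=\{i:D_iu\neq0\}$. For $i\in\mathcal A$ let $x_i(w):=\operatorname{sign}(D_iu)D_iw$, and define the *cell*

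$$
P:=\{w\in W:\ x_i(w)>0\text{ for all }i\in\mathcal A\}.
$$

Balls, boundaries, the gradient $g$ and the Hessian $H$ are taken relative to $W$.

Since $\|D_i\|\le\sqrt2$, the second and third derivatives of $f$ are bounded by $L_0$ wherever all $x_i\ge\theta/2$. This includes the ball of radius $\delta$ around any point at which all $x_i\ge\theta$.

### 4.1 Descent along lines to the boundary of a cell

For $p\in P$ and $0\ne d\in W$, let $\psi(t):=f(p+td)$. Let $(t_-,t_+)$ be the interval on which $p+td\in P$. Its finite endpoints give the *ends* of the line, which are computed by a ratio test. On this interval

$$
\psi''''(t)=-(1-q)(2-q)(3-q)\sum_{i\in\mathcal A}\alpha_i\,x_i(p+td)^{q-4}(D_id)^4\le0. \tag{11}
$$

**Lemma 4.1.**

1. *If $\psi'$, $\psi''$ and $\psi'''$ are nonpositive at $\bar t\in(t_-,t_+)$, then $t_+<\infty$ and $\psi$ is nonincreasing on $[\bar t,t_+]$.*

2. *Let $p,w\in P$ satisfy $g(p)^\top(w-p)>0$ and $f(w)\le f(p)$. Then the line through $p$ and $w$ has an end with value at most $f(p)$.*

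*Proof.* By (11), first $\psi'''$, then $\psi''$, and then $\psi'$ stay nonpositive to the right of $\bar t$. Coercivity gives $t_+<\infty$. This proves assertion 1.

For assertion 2 take $d=w-p$. Then $\psi$ attains its maximum over $[0,1]$ at an interior point $\bar t$, where $\psi'(\bar t)=0$ and $\psi''(\bar t)\le0$. If $\psi'''(\bar t)\le0$, assertion 1 gives $\psi(t_+)\le\psi(1)\le\psi(0)$. Otherwise, assertion 1 for $-d$ gives $\psi(t_-)\le\psi(0)$. □

**Lemma 4.2.** *Let $p\in P$ satisfy $f(p)\le F$, $\|g(p)\|\le\eta$ and $x_i(p)\ge\theta$ for all $i\in\mathcal A$.*

1. *If $d^\top H(p)d\le\tau$ for a unit vector $d\in W$, then the line $p+\mathbb Rd$ has an end with value at most $f(p)$.*

2. *If $H(p)\succ\tau I$, then Newton's method on $W$, started at $p_0=p$, converges to a strict local minimizer $u^*$ of $f$ on $\mathbb R^N$. Moreover $f(u^*)\le f(p)$, $H(u^*)\succeq\frac\tau2I$, and*
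$$
\|p_{j+1}-u^*\|\le\frac{L_0}\tau\|p_j-u^*\|^2,\qquad\|p_j-u^*\|\le2^{-2^j}. \tag{12}
$$

*Proof.* (Proof of 1.) Put $E:=\sum_i(D_id)^2$. We have

$$
d^\top Ad=d^\top H(p)d+(1-q)\sum_{i\in\mathcal A}\alpha_ix_i(p)^{q-2}(D_id)^2\le\tau+L_0E.
$$

So (2) gives $E\ge\sigma/(4L_0)$, and hence $\sum_i(D_id)^4\ge\sigma^2/(16ML_0^2)$. For $|t|\le\delta$ we have $0<x_i(p+td)\le2R$. Thus (11) gives $\psi''''\le-\kappa$ on that interval.

Choose the sign of $d$ so that $\psi'''(0)\le0$. Then $\psi'''(\delta)\le0$. Using $\kappa\delta^2=24\tau$ and $\eta\le\tau\delta/2$, we also obtain

$$
\psi''(\delta)\le\tau-\frac{\kappa\delta^2}2<0,\qquad\psi'(\delta)\le\eta+\tau\delta-\frac{\kappa\delta^3}6<0,
$$

$$
\psi(\delta)-\psi(0)\le\eta\delta+\frac{\tau\delta^2}2-\frac{\kappa\delta^4}{24}\le0.
$$

Now apply Lemma 4.1(1) with $\bar t=\delta$.

(Proof of 2.) On the ball of radius $\tau/(2L_0)\le\delta$ around $p$ we have $H\succeq\frac\tau2I$. While the iterates stay in this ball, the Newton steps satisfy

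$$
\|d_0\|\le\frac{\tau}{8L_0},\qquad\|d_{j+1}\|\le\frac{L_0}\tau\|d_j\|^2.
$$

Their lengths sum to at most $\tau/(7L_0)$, so the iterates do stay in the ball. They converge to an interior stationary point $u^*$, which is the unique minimizer of $f$ on the ball. Taylor's formula gives (12), and Lemma 2.2 gives strict local minimality on $\mathbb R^N$. □

### 4.2 Cutting planes and the overall algorithm

Call $p\in\overline P$ *terminal* if $f(p)\le f(u)$ and either some $x_i(p)<\theta$ or $\|g(p)\|\le\eta$. Let

$$
\Lambda:=\frac{\log\big(2+N+M+\|A\|+f(u^0)+Q(0)+\bar\alpha+\alpha^{-1}+\sigma^{-1}\big)}{q(1-q)}.
$$

The definitions give $\log(R/\rho)\le\log(R/\zeta)=O(\Lambda)$. Here and below, the implied constants are absolute.

**Lemma 4.3.** *A terminal point can be found with $O(N^2\Lambda^2)$ evaluations of $f$ and $g$.*

*Proof.* The procedure stops as soon as it meets a terminal point. We describe it under the assumption that $u$ and the points $p$ below are not terminal.

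*The cuts.* Run the central-cut ellipsoid method in $W$ for $T:=\lfloor2N(N+1)\ln(R/\rho)\rfloor+1$ steps, starting from the ball of radius $R$ around $0$. Each step encloses the retained half of the ellipsoid and multiplies the volume by at most $\exp(-1/(2N+2))$; see [12]. In dimension one this is bisection. The final ellipsoid therefore has smaller volume than a ball of radius $\rho$.

If the current center $e$ lies outside $P$ or has $\|e\|>R$, use a cut that retains all points of $P$ of norm at most $R$. Otherwise select a point $p$ as follows.

- If $f(e)\le f(u)$, put $p:=e$.
- If $f(e)>f(u)$, bisect $[u,e]$ to find $p$ and $p'\in(p,e]$ with $f(p)\le f(u)<f(p')$ and $\|p'-p\|\le\zeta$. This takes $O(\Lambda)$ evaluations.

Since $p$ is not terminal, all $x_i(p)\ge\theta$ and $\|g(p)\|>\eta$. In the second case

$$
0<g(p)^\top(p'-p)+\tfrac12L_0\|p'-p\|^2.
$$

As $\|e-p\|\le2R$, in both cases

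$$
g(p)^\top(e-p)\ge-L_0R\zeta=-\eta\rho. \tag{13}
$$

Record $p$ and retain the half-space $\{w:g(p)^\top(w-e)\le0\}$.

*A ball of better points.* After the $T$ steps, let $y$ have the least value among $u$ and the recorded points. Put $s:=\eta/L_0$ and $\bar y:=y-s\,g(y)/\|g(y)\|$. Every $w\in W$ with $\|w-\bar y\|\le2\rho=s/8$ lies within $\delta$ of $y$. It belongs to $P$ and satisfies

$$
f(w)\le f(y)-\tfrac78\eta s+\tfrac12L_0\big(\tfrac98s\big)^2<f(y). \tag{14}
$$

In particular, $\|w\|\le R$.

*Use of a failed cut.* By the volume bound, some point within $\rho$ of $\bar y$ has been cut off. The responsible cut must come from a center $e$ with a recorded point $p$. For

$$
w_p:=\bar y+2\rho\,g(p)/\|g(p)\|
$$

we then have $g(p)^\top(w_p-e)>\rho\eta$. Adding (13) gives

$$
g(p)^\top(w_p-p)>0.
$$

Scan the recorded points for one with this last property. By (14), $w_p\in P$ and $f(w_p)<f(p)$. Lemma 4.1(2) supplies an end of the line through $p$ and $w_p$ with value at most $f(p)\le f(u)$. That end is terminal. □

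**Algorithm 4.4** (Cell-wise Newton method). *Choose $u^0$ and set $u:=\mathcal C(u^0)$.*

1. *Form the cell of $u$ and compute a terminal point $p$ by Lemma 4.3.*
2. *If some $x_i(p)<\theta$, set $u:=\mathcal C(p)$ and return to Step 1.*
3. *Attempt a Cholesky factorization of $H(p)-\tau I$ on $W$. A failure yields a unit vector $d$ with $d^\top H(p)d\le\tau$. In that case take the best end $p'$ of $p+\mathbb Rd$, set $u:=\mathcal C(p')$ and return to Step 1.*
4. *Run Newton's method on $W$ from $p$ with unit steps.*

**Theorem 4.5** (Polynomial bound and quadratic convergence). *Let the model be anisotropic and assume (2). For all data and every $u^0$, Algorithm 4.4 reaches Step 4 after $O(N^3\Lambda^2)$ evaluations of $f_0$ and its restricted gradient. If powers are evaluated at unit cost, this takes*

$$
O\big(N^3(N^2+M)\Lambda^2\big)
$$

*real-number operations. The Newton iterates then satisfy (12), where $u^*$ is a strict local minimizer of $f_0$ with $f_0(u^*)\le f_0(u^0)$. The Hessian of $f_0$ on $W(u^*)$ is positive definite at $u^*$.*

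*In particular, for $0<\varepsilon<1/2$, distance $\varepsilon$ is reached after $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps.*

*Proof.* By Lemmas 2.1 and 4.2(1), a return to Step 1 does not increase $f(u)$. It preserves all zero differences and creates a new one, so $\dim W$ falls. Step 1 is therefore executed at most $N+1$ times, and Lemma 4.3 gives the number of evaluations.

An evaluation or an ellipsoid update costs $O(N^2+M)$ operations. One application of $\mathcal C$ needs at most $N$ passes, since each pass lowers $\dim W(u)$. These passes and the factorizations are within the stated bound. At Step 4, Lemma 4.2(2) applies. □

The inequality $f_0(u^*)\le f_0(u^0)$ is an essential part of the statement. By Lemma 2.2, the best image without edges is always a local minimizer, so finding an arbitrary one is trivial. Theorem 4.5 turns the output of any other method into a strict local minimizer without increasing its objective value.

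## 5 The isotropic model: a degenerate example

The next example shows that Theorem 3.6 covers solutions excluded by [15, Theorem 3.10]. It also shows that the argument of Section 4 does not extend to Euclidean gradient norms.

**Example 5.1.** Take two pixels with the zero boundary values of [15], so that

$$
D_1u=(u_2-u_1,\,-u_1),\qquad D_2u=(-u_2,\,-u_2).
$$

Let $q=3/4$, $\alpha_i=\lambda_i=1$, $\mu=0$, $\gamma\in\{0,2\}$ and $\bar u=(\frac12+\sqrt3,\,1)$. Since $|D_1\bar u|^2=13/2$ and $|D_2\bar u|^2=2$, the penalty $\mathcal R:=f_\gamma-Q$ is analytic near $\bar u$.

Along $u_2=1$, with $s=u_1-\frac12$, the penalty is locally a positive multiple of $(s^2+\frac14)^{3/8}$ plus a constant. Its second derivative is a positive function times $1-s^2$. Its third derivative is a positive function times $s(s^2-3)$. Hence at $\bar u$

$$
\partial_1^2\mathcal R<0,\qquad\partial_1^3\mathcal R=0,\qquad\partial_1^4\mathcal R>0 .
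$$

For large $\xi$, the matrix $A:=\operatorname{diag}(0,\xi)-\mathcal R''(\bar u)$ is positive definite. Put $K:=A^{1/2}$ and choose $z$ so that $\bar u$ is stationary. Then

$$
f_\gamma(\bar u+d)=f_\gamma(\bar u)+a_1d_1^4+a_2d_1^2d_2+\tfrac\xi2d_2^2+o(d_1^4+d_2^2),
$$

where $a_1>0$ and $a_2$ do not depend on $\xi$. If $2a_1\xi>a_2^2$, then $\bar u$ is a strict local minimizer with singular Hessian.

Along $d_2=-a_2d_1^2/\xi$ the gradient is $O(|d_1|^3)$, while the objective grows like $d_1^4$. Thus the Polyak–Łojasiewicz inequality and the Lipschitzian error bound fail as well.

## 6 Conclusion

Superlinear convergence for the TV^q-model needs no second-order condition. Extrapolation along a regularization path with a generic anchor attains a Q-order greater than one for all data, eventually at one linear system per iteration. For the unsmoothed anisotropic model, a strict local minimizer below any given initial value can be approached quadratically after polynomially many real-number operations.

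For the isotropic model we have not bounded the work before the final trial, and its limit is only guaranteed to be second-order stationary. The parameters of both algorithms were chosen to simplify the proofs, and no numerical performance is claimed.
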